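# Tight Bounds on Case Analysis for Loop-Free Programs in Incorrectness Separation Logic with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Nakazawa's Incorrectness Separation Logic (ISL) with arrays computes weakest postconditions by a case analysis over all orderings of terms. We determine how many cases are necessary for loop-free programs and finite preconditions of total size $n$, using their assertion language and their exact states. The answer depends on whether a memory block is still allocated at the end. The final states that contain a block are expressed by a polynomial-size assertion with $O(n^2)$ disjuncts. Those without a block are expressed with $2^{O(n\log n)}$ disjuncts. We prove matching lower bounds of $\Omega(n^2)$ and $2^{\Omega(n\log n)}$. For the program that starts from the empty heap and allocates and frees one cell $k$ times, the minimum is exactly the $k$th Bell number. We also give a valid triple of size $O(k)$ that needs this many disjuncts in every derivation built from valid triples by the existing structural rules, even with an entailment oracle.

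**Keywords:** Separation Logic · Incorrectness Logic · Array · Weakest Postcondition · Lower Bound

## 1 Introduction

### 1.1 Background

Incorrectness Logic [12] and ISL [13] prove that states are reachable. A triple $[P]\ \mathbb C\ [\epsilon:Q]$ is valid when every state satisfying $Q$ results from running $\mathbb C$, with exit condition $\epsilon$, on some state satisfying $P$. The set of all such results is the *weakest postcondition*.

Lee and Nakazawa describe weakest postconditions by disjunctions of symbolic heaps. In [9], they split a precondition according to the aliasing of its variables. In [10], they add arrays, pointer arithmetic, and functions $b$ and $e$ that return the base and end of a memory block. There they split according to the ordering of all terms, so $N$ terms give at least $N!$ cases. They name simpler heap rules, with the same expressiveness and relative completeness, as a goal for future work.

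Counting their cases does not tell us how many are necessary. Another construction could use existential variables, integer arithmetic, disequalities, or the commutativity of $*$ to put many cases into one disjunct.

### 1.2 Our Contribution: The Cost of Freeing the Last Block

Consider the following C code, started on an empty heap.

```c
x1 = malloc(1); free(x1);
...
xk = malloc(1); free(xk);
```

We show that its weakest postcondition needs exactly $\mathrm{Bell}(k)$ disjuncts, where $\mathrm{Bell}(k)=2^{\Theta(k\log k)}$ counts the partitions of a $k$-element set. If one unrelated cell at address 1 stays allocated, the minimum is exactly $k$. For $k=10$, these numbers are 115975 and 10.

The reason is that a block turns the function $e$ into a test for zero, and this test can simulate disjunction inside one symbolic heap. Our contributions are the following. They concern finite preconditions, loop-free programs, and the exact states of [10].

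- **Constructing small weakest postconditions (Section 3).** For inputs of size $n$, the final states with a block have a polynomial-time computable description with $O(n^2)$ disjuncts. For the other final states, $2^{O(n\log n)}$ disjuncts suffice.

- **Proving matching lower bounds (Sections 4.1 and 4.2).** Both orders of growth are necessary. For the example with the extra cell, we also find the exact minimum for each bound on the number of arguments of $b$ and $e$ in a disjunct.

- **Bounding rules and derivations (Section 4.3).** A successful `free` is the only atomic step whose weakest postcondition can require superpolynomial size. With the structural rules of [10], some straight-line triples of size $O(k)$ need $\mathrm{Bell}(k)$ disjuncts in every derivation consisting of valid triples. If some block is allocated after every command, one axiom scheme gives polynomial-size derivations of valid straight-line *ok* triples.

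## 2 Incorrectness Separation Logic

We recall the definitions of [10]. Values are natural numbers, locations are positive integers, and we write $0$ for `null`. Let $[k]=\{1,\dots,k\}$.

### 2.1 Assertions

**Definition 1 (Assertions).** With $I$ finite or countable,
$$
\begin{aligned}
P&::=\textstyle\bigvee_{i\in I}\exists\vec x_i.\,\psi_i\\
\psi&::=\psi*\psi\mid\mathsf{emp}\mid t\mapsto t'\mid\mathsf{arr}(t,t')\mid\overline{\mathsf{arr}}(t,t')\mid t\approx t'\mid t\not\approx t'\mid t\le t'\mid t<t'\\
t&::=n\mid x\mid t+t'\mid b(t)\mid e(t).
\end{aligned}
$$

A term or atom without $b$ and $e$ is *linear*. Arguments of $b$ and $e$ must be linear, and we call them *queries*. The comparisons are the *pure* atoms, and a *pure formula* is a $*$-conjunction of them. The *spatial* atoms are the *positive* atoms $\mapsto$ and $\mathsf{arr}$ and the *negative* atoms $\overline{\mathsf{arr}}$. The size $|\cdot|$ counts symbols, with each variable or numeral counting as one.

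**Definition 2 (States).** A state $(s,h,B)$ consists of

- a store $s$ from variables to $\mathbb N$;
- a finite partial map $h$ from locations to $\mathbb N\cup\{\bot\}$;
- a finite set $B$ of disjoint nonempty intervals $[l,l')$ of locations, called *blocks*.

A cell is *allocated* if it holds a number and *freed* if it holds $\bot$. Throughout, all states are *exact*: the allocated cells are precisely $\bigcup B$. A state is *live* if $B\ne\emptyset$ and *blockless* otherwise.

Exact states are the ones on which [10] defines program semantics and weakest postconditions. We also read validity and entailment over them.

If $t$ lies in a block $[l,l')$, then $b(t)=l$ and $e(t)=l'$. Otherwise both are $0$. The *interval* of $t\mapsto t'$ is $[t,t+1)$, and that of $\mathsf{arr}(t,t')$ or $\overline{\mathsf{arr}}(t,t')$ is $[t,t')$. A state satisfies $\psi$ when

- all pure atoms are true;
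- the intervals of the spatial atoms are nonempty and partition $\mathsf{dom}(h)$;
- positive atoms cover allocated cells, negative atoms cover freed cells, and $h(t)=t'$ for each atom $t\mapsto t'$.

An assertion *expresses* the set of states that satisfy it.

### 2.2 Program Language

**Definition 3 (Loop-free programs).**
$$
\begin{aligned}
\mathbb C::={}&\mathtt{skip}\mid x:=t\mid x:=*\mid\mathtt{assume}(\pi)\mid\mathtt{error}()\\
&\mid x:=\mathtt{alloc}(t)\mid\mathtt{free}(t)\mid x:=[t]\mid[t]:=t'\\
&\mid\mathtt{local}\ x\ \mathtt{in}\ \mathbb C\mid\mathbb C;\mathbb C\mid\mathbb C+\mathbb C.
\end{aligned}
$$
Here $t,t'$ are linear and $\pi$ is any pure formula. A *straight-line* program is a sequential composition of atomic commands.

For $\epsilon\in\{ok,er\}$, the relation $[\![\mathbb C]\!]_\epsilon$ is that of [10]. The heap commands behave as follows.

- $x:=\mathtt{alloc}(t)$ chooses a new block $[l,l+t)$ disjoint from $\bigcup B$, fills it with arbitrary numbers, and sets $x$ to $l$. It may reuse freed cells and never raises an error. Since blocks are nonempty, it has no result for $t=0$.
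- $\mathtt{free}(t)$ succeeds if $t=b(t)>0$. It removes that block and sets its cells to $\bot$.
- A load or store at $t$ succeeds if $b(t)>0$.

An unsuccessful free, load or store raises an error and leaves the state unchanged, as does $\mathtt{error}()$. An error skips the rest of a sequence. A local variable starts with an arbitrary value, and its outer value is restored on either exit. The other constructs have their usual meanings.

### 2.3 Proof Rules

Apart from axioms, the rules of [10] that apply to straight-line programs with exit condition *ok* are the following *structural rules*. We omit the label *ok*.

- **Seq2.** From $[P]\,\mathbb C_1\,[R]$ and $[R]\,\mathbb C_2\,[Q]$, infer $[P]\,\mathbb C_1;\mathbb C_2\,[Q]$.
- **Cons.** From $[P']\,\mathbb C\,[Q']$, $P'\models P$ and $Q\models Q'$, infer $[P]\,\mathbb C\,[Q]$.
- **Disj.** From all $[P_i]\,\mathbb C\,[Q_i]$, infer $[\bigvee_iP_i]\,\mathbb C\,[\bigvee_iQ_i]$.
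- **Exist.** From $[\psi]\,\mathbb C\,[\varphi]$, infer $[\exists x.\psi]\,\mathbb C\,[\exists x.\varphi]$, if $x$ does not occur in $\mathbb C$.
- **Frame Ok.** From $[\psi]\,\mathbb C\,[\varphi]$, infer $[\psi*\chi]\,\mathbb C\,[\varphi*\chi]$, if $\mathbb C$ modifies no variable of $\chi$.

An oracle checks the entailments in Cons.

## 3 Weakest Postcondition

**Definition 4.** Let
$$
\mathrm{WPO}[\![P,\mathbb C,\epsilon]\!]=\{\sigma'\mid(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon\text{ for some }\sigma\models P\}.
$$
We write $\mathrm{WPO}^+$ for its live part and $\mathrm{WPO}^0$ for its blockless part.

In this section, fix a finite $P$, a loop-free $\mathbb C$ and an exit condition $\epsilon$. Put $n=|P|+|\mathbb C|$.

We do not rely on the expressiveness proposition of [10]. Its clause for loading from an array does not relate the loaded value to the cell. For $\mathsf{arr}(1,2)$ and $x:=[1]$, it admits an unreachable state with $x=0$ and $h(1)=7$.

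### 3.1 Disjunction from a Block

A *constraint* is a formula built from linear pure atoms with $\wedge$ and $\vee$. Constraints are not part of the assertion language, but in live states they can be translated into it.

**Lemma 1.** From a constraint $\Phi$ one can compute a pure formula $\Phi^\sharp$ of size $O(|\Phi|)$, using fresh variables, with the following property. For all $s$ and $B$, the formula $\Phi^\sharp$ holds for some values of the fresh variables if and only if $B\ne\emptyset$ and $s\models\Phi$.

*Proof.* Using $\wedge$, $\vee$ and $+1$, rewrite all atoms in terms of $\le$. Take a fresh variable $g$, and a fresh $y_\theta$ for each subformula occurrence $\theta$. Abbreviate $e(g+y_\theta)$ by $E_\theta$. Let $\Phi^\sharp$ be the $*$-conjunction of
$$
\begin{array}{ll}
e(g)\approx g+1,\quad y_\Phi\approx0,&\\
E_\theta\le g+1&\text{for every }\theta,\\
t\le t'+y_\theta&\text{for }\theta=(t\le t'),\\
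E_\theta\le E_{\theta_1},\quad E_\theta\le E_{\theta_2}&\text{for }\theta=\theta_1\wedge\theta_2,\\
E_\theta\le E_{\theta_1}+E_{\theta_2}&\text{for }\theta=\theta_1\vee\theta_2.
\end{array}
$$

Suppose that these atoms hold. Then $g$ is the last cell of a block, so $B\neq\emptyset$. For $y>0$, the value $e(g+y)$ is either $0$ or greater than $g+1$. Hence $E_\theta=g+1$ if $y_\theta=0$, and $E_\theta=0$ otherwise. By induction on $\theta$, if $y_\theta=0$ then $\theta$ is true. In particular, $\Phi$ is true.

Conversely, suppose that $B\ne\emptyset$ and $\Phi$ is true. Let $g$ be the last cell of any block. Choose $K$ larger than all block ends and all values of terms in $\Phi$. Set $y_\theta=0$ for true $\theta$ and $y_\theta=K$ for false $\theta$. Then all the displayed atoms hold. ∎

### 3.2 Tables

Let $M=2n$, and let $X$ consist of the free variables of $P$ and all variables of $\mathbb C$.

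A *grid* is a sequence $0=u_0<u_1<\dots<u_M$. Its *segments* are the intervals $[u_j,u_{j+1})$. For $l\in\mathbb N$, define
$$
c_h(l)=\begin{cases}0&l\notin\mathsf{dom}(h),\\1&h(l)=\bot,\\h(l)+2&\text{otherwise.}\end{cases}
$$
The *kind* of $l$ is $\min(c_h(l),2)$. A *break* is a location $l$ whose kind differs from that of $l-1$. A state *fits* a grid if all its breaks are grid points. In that case, the kind is constant on each segment, and it is $0$ below $u_1$ and from $u_M$ on.

**Definition 5 (Table).** The *table* of $(s,h,B)$ on a grid consists of the values $s(x)$ for $x\in X$ and the rows
$$
(\gamma_j,\beta_j,\eta_j)=(c_h(u_j),\,b(u_j),\,e(u_j))\qquad(0\le j\le M).
$$

**Lemma 2.** One can compute in polynomial time a constraint $\mathsf{Reach}$, over $X$, the variables $u_j,\gamma_j,\beta_j,\eta_j$ and auxiliary variables, such that:

1. $\mathsf{Reach}$ implies that $\vec u$ is a grid.
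2. A state is in $\mathrm{WPO}[\![P,\mathbb C,\epsilon]\!]$ if and only if it fits a grid on which its table satisfies $\mathsf{Reach}$ for some values of the auxiliary variables.
3. Distributing $\wedge$ over $\vee$ in $\mathsf{Reach}$ gives $2^{O(n\log n)}$ conjunctions.

The proof treats the commands one at a time and is given in the Appendix.

### 3.3 The Functions $\mathsf{wpo}^+$ and $\mathsf{wpo}^0$

For numbers $p,a,d$, let $\Sigma_{p,a,d}$ be the $*$-conjunction of $p$ atoms $z_i\mapsto v_i$, $a$ atoms $\mathsf{arr}$ and $d$ atoms $\overline{\mathsf{arr}}$, whose arguments are distinct fresh variables.

In a model of $\Sigma_{p,a,d}$, the kind of a number $w$ is determined by the tests $l\le w<l'$ for the intervals $[l,l')$ of the atoms. The kind of $w-1$ is determined by the tests $l<w\le l'$. The negation of a comparison is again a comparison. Thus the following conditions form a constraint $\mathsf{Link}_{p,a,d}$ of size polynomial in $M+p+a+d$.

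- For each endpoint $w$ of the interval of an atom, either $w\approx u_j$ for some $j$, or $w$ and $w-1$ have the same kind.
- For each $j$, either $u_j$ has kind $0$ and $\gamma_j\approx0$, or $u_j$ has kind $1$ and $\gamma_j\approx1$, or $u_j\approx z_i$ and $\gamma_j\approx v_i+2$ for some $i$.

Every break is an endpoint. Therefore $\mathsf{Link}_{p,a,d}$ says exactly that the state fits $\vec u$, that $\gamma_j=c_h(u_j)$ for all $j$, and that every allocated grid point is some $z_i$.

**Definition 6.** In each disjunct below, all variables outside $X$ are existentially quantified.

The assertion $\mathsf{wpo}^+(P,\mathbb C,\epsilon)$ has the disjunct
$$
\Sigma_{p,a,d}*\mathop{\ast}_{j=0}^M\big(\beta_j\approx b(u_j)*\eta_j\approx e(u_j)\big)*(\mathsf{Reach}\wedge\mathsf{Link}_{p,a,d})^\sharp
$$
for each $(p,a)\in\{(1,0),\dots,(2M-1,0),(M,M)\}$ and each $0\le d\le M$.

The assertion $\mathsf{wpo}^0(P,\mathbb C,\epsilon)$ has the disjunct
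$$
\pi*\mathop{\ast}_{j\in J}\overline{\mathsf{arr}}(u_j,u_{j+1})*\mathop{\ast}_{j=0}^M\big(\gamma_j\approx\mathbf 1_J(j)*\beta_j\approx0*\eta_j\approx0\big)
$$
for each $J\subseteq[M-1]$ and each conjunction $\pi$ of Lemma 2(3), read as a pure formula. Here $\mathbf 1_J(j)$ is the numeral $1$ if $j\in J$ and $0$ otherwise.

**Theorem 1 (Upper bounds).** Let $P$ be finite and $\mathbb C$ loop-free, with total size $n$.

1. $\mathsf{wpo}^+(P,\mathbb C,\epsilon)$ expresses $\mathrm{WPO}^+[\![P,\mathbb C,\epsilon]\!]$. It has $O(n^2)$ disjuncts and polynomial size, and it is computable in polynomial time.
2. $\mathsf{wpo}^0(P,\mathbb C,\epsilon)$ expresses $\mathrm{WPO}^0[\![P,\mathbb C,\epsilon]\!]$. It has $2^{O(n\log n)}$ disjuncts, each of polynomial size.

*Proof.* The bounds follow from Definition 6 and Lemmas 1 and 2. It remains to prove expressiveness.

(1) By Lemma 1, a model of a disjunct is live and satisfies $\mathsf{Reach}\wedge\mathsf{Link}_{p,a,d}$. Hence it fits $\vec u$, and $(\gamma_j,\beta_j,\eta_j)$ are the rows of its table. By Lemma 2, it lies in $\mathrm{WPO}^+$.

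Conversely, take a state in $\mathrm{WPO}^+$ and a grid given by Lemma 2. It suffices to describe the heap by an allowed $\Sigma_{p,a,d}$ in which every allocated grid point is some $z_i$. Note that a set with at most $m$ maximal intervals and at least $m$ cells can be cut into exactly $m$ nonempty intervals.

The freed cells are a union of at most $M$ segments. So we can take $d$ to be the minimum of $M$ and the number of freed cells.

If there are fewer than $2M$ allocated cells, use one points-to atom for each. Otherwise, choose a set $Z$ of exactly $M$ allocated cells that includes all allocated grid points. Every maximal interval of allocated cells starts at a grid point. Hence every maximal interval of allocated cells outside $Z$ starts immediately after a cell of $Z$. There are at most $M$ such intervals, and together they contain at least $M$ cells. Thus $(p,a)=(M,M)$ works.

(2) A model of a disjunct has no allocated cell, so it is blockless. It fits $\vec u$ and has the stated table, and Lemma 2 applies. Conversely, for a state in $\mathrm{WPO}^0$, take the grid from Lemma 2. Let $J$ index its freed segments, and let $\pi$ be a conjunction that holds. ∎

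## 4 Lower Bounds

### 4.1 Directions

We use two classical results.

- **Dickson's lemma [3].** Every infinite sequence $v_1,v_2,\dots$ in $\mathbb N^D$ has indices $i<j$ with $v_i\le v_j$ componentwise.
- **Sperner's theorem [14].** A family of pairwise incomparable subsets of an $r$-element set has at most $W_r=\binom r{\lfloor r/2\rfloor}$ members.

Let $\pi$ be a conjunction of linear pure atoms in $D$ variables. For an atom with sides $t$ and $t'$, its *linear part* is $t'-t$ with the constant term removed. A vector $\rho\in\mathbb N^D$ is a *direction* of $\pi$ if the linear part of each equation is zero at $\rho$, and the linear part of each atom $t\le t'$ or $t<t'$ is nonnegative at $\rho$. Disequalities impose no condition.

**Lemma 3.**

1. Every infinite sequence $v_1,v_2,\dots$ of solutions of $\pi$ has indices $i<j$ such that $v_j-v_i$ is a direction.
2. If $v$ is a solution and $\rho,\rho'$ are directions, then $v+\lambda\rho+\mu\rho'$ is a solution for all $(\lambda,\mu)\in\mathbb N^2$ outside finitely many lines.

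*Proof.* For (1), append to each solution the values $t'-t$ of the atoms $t\le t'$ and $t<t'$, and apply Dickson's lemma. For (2), equations and inequalities remain true for all $\lambda,\mu$. For a disequality, $t'-t$ is an affine function of $(\lambda,\mu)$ that is nonzero at the origin. It vanishes on at most one line. ∎

We will use that finitely many lines do not cover $\mathbb N^2$.

### 4.2 The Exact Number of Disjuncts

For $k\ge1$, define
$$
\mathbb C_k\;=\;x_1:=\mathtt{alloc}(1);\ \mathtt{free}(x_1);\ \dots;\ x_k:=\mathtt{alloc}(1);\ \mathtt{free}(x_k),
$$
$$
S_k^0=\mathrm{WPO}[\![\mathsf{emp},\mathbb C_k,ok]\!],\qquad S_k^1=\mathrm{WPO}[\![\mathsf{arr}(1,2),\mathbb C_k,ok]\!].
$$
The set $S_k^\delta$ consists of the states whose freed cells are exactly $s(x_1),\dots,s(x_k)$, with $B=\emptyset$ if $\delta=0$ and $B=\{[1,2)\}$ if $\delta=1$.

For a surjection $f:[k]\to[m]$ and $N\ge2$, the *test state* $\sigma^\delta_{f,N}\in S_k^\delta$ has $x_i=f(i)N$. Its other variables are $0$, and $h(1)=0$ if $\delta=1$. Its freed cells $N,2N,\dots,mN$ are pairwise nonadjacent. The *pattern* of $f$, and of these test states, is the partition of $[k]$ into the fibres of $f$.

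The next proposition applies to every under-approximation of $S_k^\delta$.

**Proposition 1.** Let $\mathcal F$ be a set of partitions of $[k]$, of which $F_m$ have $m$ classes. Suppose that all models of $Q$ lie in $S_k^\delta$, and that every $\sigma_{f,N}^\delta$ with pattern in $\mathcal F$ satisfies $Q$.

1. If $\delta=0$, then $Q$ has at least $|\mathcal F|$ disjuncts.
2. If $\delta=1$ and each disjunct has at most $r$ distinct queries, then $Q$ has at least $\sum_{m=1}^k\lceil F_m/W_r\rceil$ disjuncts.

*Proof.* We may assume that $Q$ is finite and does not bind $x_1,\dots,x_k$. Fix $m$, and consider the $m!\,F_m$ surjections $f:[k]\to[m]$ with pattern in $\mathcal F$.

A disjunct satisfied by $\sigma^\delta_{f,N}$ has exactly $m$ negative atoms, each covering one cell, and exactly $\delta$ positive atoms. For every $N$, choose such a disjunct and values for its existential variables. Record

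- the disjunct;
- the order of its negative atoms in memory;
- the set $A$ of its queries with value $1$ if $\delta=1$, and $A=\emptyset$ if $\delta=0$.

There are finitely many possible records. Assign to $f$ a record that occurs for infinitely many $N$, and call its third component $A_f$.

*Claim.* If $f$ and $f'$ are assigned the same disjunct and order, and $A_f\subseteq A_{f'}$, then $f=f'$.

Let the disjunct be $\exists\vec z.\psi$. List its negative atoms in the assigned order as $\overline{\mathsf{arr}}(l_j,l'_j)$, $j\in[m]$. For $A\in\{A_f,A_{f'}\}$, build a conjunction $\pi_A$, over the variables of $\psi$ and $x_1,\dots,x_k$, in three steps.

1. Take the pure atoms of $\psi$, the equations $l'_j\approx l_j+1$, and $2\le l_1<\dots<l_m$. If $\delta=1$, add equations saying that the positive atom has interval $[1,2)$.
2. Replace $b(t),e(t)$ by $1,2$ if $t\in A$, and by $0,0$ otherwise.
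3. If $\delta=1$, add $t\approx1$ for $t\in A$, and $t\not\approx1$ for the other queries.

Every solution of $\pi_A$ gives a model of $\psi$ with freed cells $l_1,\dots,l_m$, where the $l_j$ are read after step 2. If $\delta=1$, this model has the block $[1,2)$, filled as the positive atom requires. The model lies in $S_k^\delta$. Therefore
$$
\text{in every solution of }\pi_A,\text{ each }x_i\text{ equals some }l_j.\tag{$\dagger$}
$$

The valuations chosen for $f$ solve $\pi_{A_f}$ for infinitely many $N$. By Lemma 3(1), there are $\alpha>0$ and a direction $\rho$ of $\pi_{A_f}$ that increases each $l_j$ by $j\alpha$ and each $x_i$ by $f(i)\alpha$. Likewise, a direction $\rho'$ of $\pi_{A_{f'}}$ increases them by $j\alpha'$ and $f'(i)\alpha'$, for some $\alpha'>0$.

The choice of $A$ in step 2 affects only constant terms. Since $A_f\subseteq A_{f'}$, each equation added to $\pi_{A_f}$ in step 3 is also in $\pi_{A_{f'}}$. Hence $\rho'$ is also a direction of $\pi_{A_f}$, with the same increments.

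Let $v$ solve $\pi_{A_f}$, and suppose that $f(i)\ne f'(i)$. At $v+\lambda\rho+\mu\rho'$, the difference $x_i-l_j$ is a constant plus
$$
\lambda\alpha\,(f(i)-j)+\mu\alpha'\,(f'(i)-j).
$$
For every $j$ this function is nonconstant, so it vanishes only on a line. By Lemma 3(2), some $(\lambda,\mu)$ gives a solution of $\pi_{A_f}$ in which $x_i$ differs from every $l_j$. This contradicts $(\dagger)$ and proves the claim.

By the claim, a given disjunct and order are assigned to at most one surjection if $\delta=0$. If $\delta=1$, the sets $A_f$ of these surjections are distinct and pairwise incomparable, so there are at most $W_r$ of them. Each disjunct with $m$ negative atoms has $m!$ orders. The number of such disjuncts is therefore at least $F_m$ if $\delta=0$, and at least $\lceil F_m/W_r\rceil$ if $\delta=1$. Summing over $m$ finishes the proof. ∎

In particular, an analysis that keeps only $w$ disjuncts of an under-approximation of $S_k^0$ can fully cover at most $w$ aliasing patterns.

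Let ${k\brace m}$ be the number of partitions of $[k]$ into $m$ classes.

**Theorem 2 (Exact bounds).** Let $k\ge1$ and $r\ge0$.

1. The minimum number of disjuncts in an assertion expressing $S_k^0$ is $\mathrm{Bell}(k)$.
2. Among assertions with at most $r$ distinct queries per disjunct, the minimum number needed to express $S_k^1$ is
$$
\sum_{m=1}^k\left\lceil{k\brace m}\Big/\binom r{\lfloor r/2\rfloor}\right\rceil.
$$

*Proof.* The lower bounds are Proposition 1 for the set of all partitions. For the upper bounds, choose one surjection for each pattern. Write $\Theta_m=\mathop{\ast}_{j=1}^m\overline{\mathsf{arr}}(a_j,a_j+1)$.

For (1), take the disjunct $\exists\vec a.\,\Theta_m*\mathop{\ast}_i x_i\approx a_{f(i)}$ for each chosen $f:[k]\to[m]$.

For (2), split the chosen surjections onto $[m]$ into $\lceil{k\brace m}/W_r\rceil$ nonempty groups of size at most $W_r$. For each group, assign a member $f_A$ to every $A\subseteq[r]$ of size $\lfloor r/2\rfloor$, using every member at least once. With $Y_A=\sum_{j\in A}y_j$, take the disjunct
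$$
\begin{aligned}
\exists\vec a\,\vec y.\ &\mathsf{arr}(1,2)*\Theta_m*\Big(\lfloor r/2\rfloor\le\sum_{j=1}^rb(1+y_j)\Big)\\
&*\mathop{\ast}_{A,i}\big(x_i\le a_{f_A(i)}+Y_A\ *\ a_{f_A(i)}\le x_i+Y_A\big).
\end{aligned}
$$
Here $b(1+y_j)$ is $1$ if $y_j=0$ and $0$ otherwise. So in a model, $Y_A=0$ for some $A$, and then $x_i=a_{f_A(i)}$ for all $i$. The model is therefore in $S_k^1$. Conversely, a state of $S_k^1$ whose variables alias as $f_A$ prescribes satisfies the disjunct: take $y_j=0$ for $j\in A$, and $y_j$ sufficiently large otherwise. ∎

For large $r$, the sum in (2) equals $k$. It is always at least $\mathrm{Bell}(k)/2^r$. Thus a description of $S_k^1$ with polynomially many disjuncts needs $\Omega(k\log k)$ queries in some disjunct, although the program never touches the only surviving block.

**Theorem 3 (Tightness).** There are loop-free programs of size $O(n)$ for which, with precondition $\mathsf{emp}$ and exit condition *ok*, expressing $\mathrm{WPO}^0$ requires $2^{\Omega(n\log n)}$ disjuncts. There are also such programs for which expressing $\mathrm{WPO}^+$ requires $\Omega(n^2)$ disjuncts.

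*Proof.* The first statement is Theorem 2(1). For the second, let $\mathbb A$ be $x:=\mathtt{alloc}(1)$, and consider
$$
\mathbb A;\ (\mathtt{skip}+\mathbb A)^n;\ \big(\mathtt{skip}+(\mathbb A;\mathtt{free}(x))\big)^n,
$$
where the powers are written out as sequences. For $1\le i\le n+1$ and $0\le j\le n$, this program reaches a state with $i$ allocated cells and $j$ freed cells, no two of them adjacent. A disjunct satisfied by that state has exactly $i$ positive and $j$ negative atoms. Hence at least $(n+1)^2$ disjuncts are needed. ∎

### 4.3 Rules and Derivations

**Proposition 2 (Single commands).** For finite $P$ and atomic $\mathbb A$, the set $\mathrm{WPO}[\![P,\mathbb A,\epsilon]\!]$ is expressed by an assertion of polynomial size, unless $\mathbb A$ is a `free` and $\epsilon=ok$. In contrast, for
$$
\psi_k=\mathsf{arr}(1,2)*\mathop{\ast}_{i=1}^k\big(1\le b(1+y_i)+b(1+z_i)\big),
$$
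expressing $\mathrm{WPO}[\![\psi_k,\mathtt{free}(1),ok]\!]$ requires exactly $2^k$ disjuncts.

*Proof.* A successful allocation, load or store ends in a live state, so Theorem 1(1) applies. For the other cases, rename bound variables away from $\mathbb A$ and treat each symbolic heap $\psi$ of $P$ separately.

- A failing load or store at $t$ gives $\psi*b(t)\approx0$.
- A failing $\mathtt{free}(t)$ gives $(\psi*b(t)\approx0)\vee(\psi*b(t)\not\approx t)$.
- A successful $x:=t$, $x:=*$ or $\mathtt{assume}(\pi)$ gives $\exists x'.\psi[x:=x']*x\approx t[x:=x']$, $\exists x'.\psi[x:=x']$ or $\psi*\pi$, respectively.
- The remaining cases give $\psi$ or $\mathsf{false}$.

The weakest postcondition for $\psi_k$ consists of the states with heap $\{1\mapsto\bot\}$ in which $y_i=0$ or $z_i=0$ for each $i$. Clearly $2^k$ disjuncts suffice.

Take any finite assertion expressing this set. For $I\subseteq[k]$ and $N\ge1$, choose a state of the set with $(y_i,z_i)=(N,0)$ for $i\in I$ and $(y_i,z_i)=(0,N)$ otherwise. Assign to $I$ a disjunct that holds for infinitely many $N$. This disjunct has exactly one spatial atom, $\overline{\mathsf{arr}}(l,l')$. Replace that atom by $l\approx1\wedge l'\approx2$, and then replace all $b$- and $e$-terms by $0$. Every solution of the resulting conjunction gives a model of the disjunct.

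Suppose that $I$ and $I'$ are assigned the same disjunct and $i\in I\setminus I'$. Lemma 3(1) gives a direction that increases $y_i$ and one that increases $z_i$. Lemma 3(2) then gives a solution in which both are positive, a contradiction. ∎

An ISL derivation need not contain a weakest postcondition, since it may drop disjuncts. The next result shows that this freedom does not always help. Let $\mathbb E$ be $z:=\mathtt{alloc}(w)$, and put
$$
Q_k=\mathsf{arr}(z,z+w)*b(z)\approx z*e(z)\approx z+w*\mathop{\ast}_{i=1}^k(z\le x_i*x_i<z+w).
$$
The bracketing $(\mathbb C_k);\mathbb E$ is part of the following statement. The system of [10] has no rule that reassociates programs.

**Theorem 4 (Lower bound for derivations).** The triple $[\mathsf{emp}]\ (\mathbb C_k);\mathbb E\ [ok:Q_k]$ is valid and has size $O(k)$. Consider a well-founded derivation of it in which every triple is valid, and every *ok* triple for $(\mathbb C_k);\mathbb E$ is inferred by a structural rule. Then the derivation contains at least $\mathrm{Bell}(k)$ distinct disjuncts.

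In particular, the bound holds even if all valid triples for $\mathbb C_k$ and for $\mathbb E$ are axioms.

*Proof.* To reach a model of $Q_k$, allocate and free its addresses $x_1,\dots,x_k$. Then allocate its block $[z,z+w)$, which covers them all. Thus the triple is valid.

Let $\mathcal R$ be the set of middle assertions $R$ of the Seq2 inferences with premises $[P]\,\mathbb C_k\,[R]$ and $[R]\,\mathbb E\,[Q]$ where $P\models\mathsf{emp}$. By validity, all models of each $R\in\mathcal R$ lie in $S_k^0$.

We prove the following by induction on the derivation. If it contains $[P]\,(\mathbb C_k);\mathbb E\,[Q]$ with $P\models\mathsf{emp}$, and $\tau\models Q$, then some $R\in\mathcal R$ has a model that agrees with $\tau$ on $x_1,\dots,x_k$.

- **Seq2.** The second premise is valid, and $\mathbb E$ changes no $x_i$.
- **Cons and Disj.** Some premise has a postcondition satisfied by $\tau$ and a precondition entailing $\mathsf{emp}$. Apply the induction hypothesis to it.
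- **Exist.** The precondition of the premise entails $\mathsf{emp}$. Changing the quantified variable in $\tau$ gives a model of its postcondition. That variable is not among the $x_i$.
- **Frame Ok.** Let the conclusion have precondition $\psi*\chi$ and postcondition $\varphi*\chi$. It is valid and its postcondition has a model, so $\psi*\chi$ has a model. That model has an empty heap, so neither $\psi$ nor $\chi$ has a spatial atom. Hence $\psi\models\mathsf{emp}$ and $\tau\models\varphi$, and the induction hypothesis applies.

Now take the distinct disjuncts of the assertions in $\mathcal R$, and existentially quantify in each of them all free variables other than $x_1,\dots,x_k$. Let $R^*$ be their disjunction. Its models still lie in $S_k^0$.

For each surjection $f$ and each $N\ge2$, the assertion $Q_k$ has a model with $x_i=f(i)N$, $z=1$ and $w=kN$. So $R^*$ has a model with these values of the $x_i$. In $S_k^0$ these values determine the heap, and therefore $\sigma_{f,N}^0\models R^*$. Proposition 1(1) gives the bound. ∎

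**Theorem 5 (Upper bound for derivations).** Consider the system with Seq2, Cons, and the valid axioms $[R]\ \mathbb A\ [ok:\mathsf{wpo}^+(R,\mathbb A,ok)]$ for finite $R$ and atomic $\mathbb A$. Let $P,Q$ be finite and let $\mathbb C$ be straight-line. Suppose that every state reached from $P$ by a successful nonempty prefix of $\mathbb C$ is live. If $[P]\ \mathbb C\ [ok:Q]$ is valid, it has a derivation of size polynomial in $|P|+|\mathbb C|+|Q|$.

*Proof.* Let the commands be $\mathbb A_1,\dots,\mathbb A_m$. Put $R_0=P$ and $R_i=\mathsf{wpo}^+(P,\mathbb A_1;\dots;\mathbb A_i,ok)$. By Theorem 1 and the hypothesis, $R_i$ has polynomial size and expresses the whole weakest postcondition of that prefix. The axiom for $R_{i-1}$ and $\mathbb A_i$ also has polynomial size, and its postcondition is equivalent to $R_i$. Cons gives $[R_{i-1}]\,\mathbb A_i\,[R_i]$. Combine these triples by Seq2, and apply Cons with $Q\models R_m$. ∎

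## 5 Related Work

### 5.1 Symbolic heaps and compact postconditions

The closest work is that of Lee and Nakazawa [9,10]. The upper bound in Theorem 2(1) is their case analysis on aliasing from [9]. The lower bound shows that, on this example, the richer language of [10] cannot save a single disjunct. To our knowledge, neither these lower bounds nor the polynomial construction for live states have appeared before.

The functions $b$ and $e$ come from Holík et al. [5]. Brotherston et al. [2] and Kimura and Tatsuta [7] translate questions about symbolic heaps with arrays into Presburger arithmetic. Our tables use a related idea, the reduction of arrays to finitely many indices, as in Bradley et al. [1]. Naming intermediate states to keep formulas small is standard in verification condition generation [4]. These techniques produce formulas with nested disjunctions. Lemma 1 brings such formulas back into a symbolic heap, by combining the block functions with Tseitin's naming of subformulas [15].

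### 5.2 Unions of linear sets

Jeroslow and Lowe [6] showed that the parts of a set defined by one rational mixed-integer linear system share their unbounded directions. Lemma 3 is an elementary form of this principle, combined with the independence of disequalities [8]. Lubin, Vielma and Zadik [11] bound the number of integer variables in convex formulations by a different argument, based on midpoints. The encoding in Theorem 2(2) resembles formulations of disjunctions with logarithmically many binary variables [16].

Symbolic heaps have two further sources of case distinctions: the order of the spatial atoms and the values of the block functions. Proposition 1 accounts for both. The inclusion between sets of queries is what leads to Sperner's bound.

## 6 Conclusions and Future work

For loop-free programs and finite preconditions, the worst-case number of disjuncts in a weakest postcondition is $\Theta(n^2)$ on live states and $2^{\Theta(n\log n)}$ on blockless states. The enumeration of orderings can therefore be avoided on live states. On blockless states, a change of axioms alone cannot remove the superexponential growth.

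The lower bounds use unbounded values and the conjunctive syntax of symbolic heaps. If disjunction is allowed in pure formulas, then $\Sigma_{0,0,d}$ with $\mathsf{Reach}\wedge\mathsf{Link}_{0,0,d}$, for $0\le d\le M$, describes $\mathrm{WPO}^0$ in polynomial size as well. Our upper bounds concern formulas and derivations, and they do not bound the cost of checking entailments. That cost, and the optimal degree of the polynomial for the total size in Theorem 1(1), remain to be studied.

## A Proof of Lemma 2 for the Precondition

We use $T,T',\dots$ both for tables and for tuples of variables that hold them. A constraint *holds* of given tables if it is true for some values of its auxiliary variables. Auxiliary variables are always fresh. Indices of grid points range over $0,\dots,M$ unless restricted.

To *evaluate a formula on $T$*, read the variables of $X$ from $T$. Replace each occurrence of $b(t)$ by an auxiliary variable $y$, and add the conjunct
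$$
\bigvee_j(t\approx u_j\wedge y\approx\beta_j).
$$
Treat $e(t)$ in the same way, using $\eta_j$. If $T$ is the table of a state, these conjuncts force the correct values. They can be satisfied whenever the values of the queries are grid points.

Consider a disjunct $\exists\vec z.\psi$ of $P$, with $\vec z$ renamed to auxiliary variables. Number its spatial atoms $1,\dots,m$, with intervals $[l_a,l'_a)$. Let $D_a(\gamma)$ be $\gamma\approx v+2$ if atom $a$ is $t\mapsto v$, be $2\le\gamma$ if it is an $\mathsf{arr}$, and be $\gamma\approx1$ if it is an $\overline{\mathsf{arr}}$.

Take auxiliary variables $o_0,\dots,o_M$, where $o_q$ will name the atom that covers $u_q$. Evaluate on $T$ the conjunction of the pure atoms of $\psi$, the formula $\bigwedge_q(\gamma_q\approx0\vee1\le o_q\le m)$, and
$$
\bigwedge_{a=1}^m\ \bigvee_{i<j}\Big(l_a\approx u_i\wedge l'_a\approx u_j\wedge\bigwedge_{q\in[i,j)}\big(o_q\approx a\wedge D_a(\gamma_q)\big)\wedge\bigwedge_{q\notin[i,j)}o_q\not\approx a\Big).
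$$
Let $\mathsf{Init}(T)$ be the disjunction of the resulting constraints over the disjuncts of $P$.

**Lemma 4.**

1. If $\sigma$ fits a grid and $\mathsf{Init}$ holds of its table, then $\sigma\models P$.
2. If $\sigma\models P$, there is a set $G$ of at most $2|P|$ numbers such that, for every grid containing $G$, the state $\sigma$ fits the grid and $\mathsf{Init}$ holds of its table.

*Proof.* (1) The pure atoms of some disjunct hold, and each of its spatial atoms covers a nonempty union of segments. Since kinds are constant on segments, $D_a$ ensures that these cells have the required contents. The conditions on $o_q$ put each segment in at most one atom, and each segment of nonzero kind in at least one. Thus the intervals partition $\mathsf{dom}(h)$.

(2) Choose a satisfied disjunct and witnesses for it. Let $G$ contain the values of its queries and the endpoints of its intervals. All breaks are in $G$. Set $o_q$ to the number of the atom covering $u_q$, or to $0$ if there is none. ∎

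## B Proof of Lemma 2 for the Commands

We define constraints $\mathsf{Step}^\epsilon_{\mathbb C}(T,T')$. Primed variables belong to $T'$, and program terms are read from $T$. For atomic commands, each disjunct also equates every component of $T'$ that it does not mention with the corresponding component of $T$.

**Atomic commands, case *ok*.** Use true for $\mathtt{skip}$ and false for $\mathtt{error}()$. Use $x'\approx t$ for $x:=t$, and $x'\approx x'$ for $x:=*$. For $\mathtt{assume}(\pi)$, evaluate $\pi$ on $T$. For the heap commands, use
$$
\begin{aligned}
x:=\mathtt{alloc}(t):\quad&\bigvee_{1\le i<j}\Big(x'\approx u_i\wedge u_j\approx u_i+t\wedge{}\\
&\qquad\bigwedge_{q\in[i,j)}(\gamma_q\le1\wedge\beta_q\approx\eta_q\approx0\wedge2\le\gamma'_q\wedge\beta'_q\approx u_i\wedge\eta'_q\approx u_j)\Big),\\
\mathtt{free}(t):\quad&\bigvee_{1\le i<j}\Big(t\approx u_i\wedge{}\\
&\qquad\bigwedge_{q\in[i,j)}(2\le\gamma_q\wedge\beta_q\approx u_i\wedge\eta_q\approx u_j\wedge\gamma'_q\approx1\wedge\beta'_q\approx\eta'_q\approx0)\Big),\\
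x:=[t]:\quad&\bigvee_j(t\approx u_j\wedge\gamma_j\approx x'+2),\\
[t]:=t_1:\quad&\bigvee_j(t\approx u_j\wedge2\le\gamma_j\wedge\gamma'_j\approx t_1+2).
\end{aligned}
$$

**Atomic commands, case *er*.** Use true for $\mathtt{error}()$. For a load or store at $t$, use $\bigvee_j(t\approx u_j\wedge\beta_j\approx0)$. For $\mathtt{free}(t)$, use $\bigvee_j(t\approx u_j\wedge(\beta_j\approx0\vee\beta_j\not\approx u_j))$. Use false for the other commands.

**Compound commands.** With auxiliary $T''$, $y$ and $y'$, define
$$
\begin{aligned}
\mathsf{Step}^\epsilon_{\mathbb C_1+\mathbb C_2}(T,T')&=\mathsf{Step}^\epsilon_{\mathbb C_1}(T,T')\vee\mathsf{Step}^\epsilon_{\mathbb C_2}(T,T'),\\
\mathsf{Step}^{ok}_{\mathbb C_1;\mathbb C_2}(T,T')&=\mathsf{Step}^{ok}_{\mathbb C_1}(T,T'')\wedge\mathsf{Step}^{ok}_{\mathbb C_2}(T'',T'),\\
\mathsf{Step}^{er}_{\mathbb C_1;\mathbb C_2}(T,T')&=\mathsf{Step}^{er}_{\mathbb C_1}(T,T')\vee\big(\mathsf{Step}^{ok}_{\mathbb C_1}(T,T'')\wedge\mathsf{Step}^{er}_{\mathbb C_2}(T'',T')\big),\\
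\mathsf{Step}^\epsilon_{\mathtt{local}\ x\ \mathtt{in}\ \mathbb C_1}(T,T')&=\mathsf{Step}^\epsilon_{\mathbb C_1}(T[x:=y],T'[x':=y'])\wedge x\approx x'.
\end{aligned}
$$

**Lemma 5.**

1. Suppose that $\sigma'$ fits a grid, has table $T'$, and $\mathsf{Step}^\epsilon_{\mathbb C}(T,T')$ holds for a tuple of numbers $T$. Then some $\sigma$ fits the same grid, has table $T$, and satisfies $(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon$.
2. If $(\sigma,\sigma')\in[\![\mathbb C]\!]_\epsilon$, there is a set $G$ of at most $2|\mathbb C|$ numbers with the following property. Whenever $\sigma$ fits a grid containing $G$, so does $\sigma'$, and $\mathsf{Step}^\epsilon_{\mathbb C}$ holds of their tables.

*Proof.* Both parts are by induction on $\mathbb C$.

(1) For an atomic command, obtain $\sigma$ from $\sigma'=(s',h',B')$ by giving the variables of $X$ their values in $T$ and making the following changes.

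- **Allocation.** Since $\beta'_i=u_i>0$ and $\eta'_i=u_j$, the interval $[u_i,u_j)$ is a block of $B'$. Remove it. For $q\in[i,j)$, make the segment $[u_q,u_{q+1})$ undefined if $\gamma_q=0$, and freed if $\gamma_q=1$. Allocating $t=u_j-u_i$ cells at $u_i$, with the contents given by $h'$, yields $\sigma'$.
- **Successful free.** Since $\sigma'$ fits the grid and $\gamma'_q=1$ for $q\in[i,j)$, all cells of $[u_i,u_j)$ are freed. They are therefore outside $\bigcup B'$. Add this interval as a block, and fill each of its segments $[u_q,u_{q+1})$ with $\gamma_q-2$. Freeing $t=u_i$ yields $\sigma'$.
- **Successful store.** The cell $u_j$ is allocated in $\sigma'$ and holds $t_1$. Set it to $\gamma_j-2$.
- **All other atomic cases.** Keep $h'$ and $B'$. The rows of $T$ and $T'$ agree, and the constraint states the condition and the store update of the command.

In each case, $\sigma$ is exact. Kinds change only on whole segments, so $\sigma$ fits the grid. Its table is $T$, because the rows outside the changed interval are unaffected.

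For a choice, apply the induction hypothesis to the true disjunct. For a sequence, apply it to $\mathbb C_2$ and then to $\mathbb C_1$, or only to $\mathbb C_1$ if the first disjunct of the *er* clause holds. For a local variable, apply it to $\sigma'$ with $x$ set to $y'$, and then reset $x$ in the resulting state to its value in $T$.

(2) For a successful allocation or free, let $G$ contain the two endpoints of the block. For the other heap steps, let it contain the accessed address. For an assumption, let it contain the values of the queries. For the remaining atomic commands, take $G=\emptyset$. In each case, all new breaks lie in $G$, and the constraint holds with the indices of these grid points. For a compound command, take the union of the sets for the executed subcommands, and apply the induction hypothesis in execution order. ∎

**Completion of the proof of Lemma 2.** Define
$$
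\mathsf{Reach}=(0\approx u_0<u_1<\dots<u_M)\wedge\mathsf{Init}(T_0)\wedge\mathsf{Step}^\epsilon_{\mathbb C}(T_0,T),
$$
where $T$ consists of $X$ and the variables $\gamma_j,\beta_j,\eta_j$, and $T_0$ is auxiliary. Property (1) is immediate.

If a state fits a grid and $\mathsf{Reach}$ holds of its table, Lemmas 5(1) and 4(1) put it in the weakest postcondition. Conversely, for an execution from a model of $P$, Lemmas 4(2) and 5(2) give at most $2n=M$ numbers. Any grid containing them is suitable. This proves property (2).

The constraint $\mathsf{Init}$ and the constraints for atomic commands have polynomial size. The constraint $\mathsf{Step}^{ok}_{\mathbb C}$ contains one copy for each atomic command, and $\mathsf{Step}^{er}_{\mathbb C}$ contains at most $|\mathbb C|$ copies for each. Hence $\mathsf{Reach}$ has polynomial size and is computable in polynomial time.

Finally, under distribution the number of conjunctions is additive for $\vee$ and multiplicative for $\wedge$. For $\mathsf{Init}$ it is at most $|P|\,2^{M+1}(M+1)^{2|P|}$. For $\mathsf{Step}^\epsilon_{\mathbb C}$ it is at most $(M+1)^{2|\mathbb C|}$, by induction on $\mathbb C$. The product is $2^{O(n\log n)}$, which proves property (3). ∎
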